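# Learning periodic neurons with quantum statistical queries by long division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum statistical queries (QSQs) give a rigorous setting in which to ask when quantum data helps a learner. In this setting, Lewis, Gilboa and McClean gave an efficient algorithm for learning periodic neurons over uniform and sufficiently flat distributions. Their analysis rests on irrational period finding and a long sequence of estimates. We give a short, self-contained proof of their guarantee. A single query measures how often a shift of the input flips the sign of the label, and this statistic lets us compute the ratios of the hidden weights by long division. The algorithm is deterministic, uses no Fourier transform, needs fewer queries, and works for every direction of the weight vector.

## I. Introduction

Quantum learning theory compares learners that receive classical examples with learners that receive superpositions of them [2]. The quantum statistical query (QSQ) model [3] is a restrictive version of the second kind of access, in which the learner sees only approximate expectation values. Even so, it allows efficient learning of parities, juntas and DNF formulas over the uniform distribution [3].

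Lewis, Gilboa and McClean [1] carried this line of work to real-valued functions and non-uniform inputs. They studied *periodic neurons*, which are known to be hard for classical gradient methods [4]. Their main theorem states that these functions can be learned efficiently from QSQs over any sufficiently flat product distribution. Its proof shows that the rounded target is pseudoperiodic, adapts Hallgren's algorithm [5] to non-uniform amplitudes, constructs a verifier for candidate periods, and bounds a family of oscillatory integrals. We know of no other proof. This leads to the question we study:

> *Does learning a periodic neuron require finding its periods?*

We show that it does not. The norm of the weight vector is fixed by the concept class, so only its direction has to be learned. That direction is determined by the shifts that are nearly orthogonal to it, and such shifts can be recognized from the sign of the label alone. Rounding preserves the sign exactly. Moreover, the statistic we use is a sum of nonnegative terms, so a flat distribution changes it by only a constant factor.

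Several ingredients come from earlier work. From Ref. [1] we keep the plan of learning the weights first and the activation second. Our observable is a variant of the shifted inner product which that paper uses for verification, and is related to the QSQ estimation of influences in Ref. [3]. The statistic itself is a form of noise sensitivity, which has been used to test unions of intervals [6]. Recovering a direction by searching for nearly orthogonal vectors, two coordinates at a time, appears in optimization with comparison oracles [7, 8]. Gaining one bit of precision by doubling a shift is the idea behind Kitaev's phase estimation [9]. Our proof invokes no theorem from these papers.

## II. Results

In this section, we describe the learning task and state the guarantee informally.

### A. Problem definition

The dimension $d$, the degree $D$ and the norm $R_w>0$ are given. The target is

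$$
g_{w^\star}(x)=\tilde g(x^\intercal w^\star),\qquad \tilde g(y)=\sum_{j=1}^D\beta_j^\star\cos(2\pi jy),\qquad \|w^\star\|_2=R_w,\quad \|\beta^\star\|_1=1, \tag{1}
$$

where $w^\star$ and $\beta^\star$ are unknown. The learner can make QSQs to a discretized example state and can evaluate gradients of the squared loss $\mathcal L_{w^\star}$. It must output a predictor of loss at most $\epsilon$.

We call a product distribution on a box *flat* if each marginal is proportional to a function with values in $[9/10,1]$. This is the content of Assumptions 2 and 3 among the six in Appendix E of Ref. [1]. The uniform distribution is flat. So are truncated Gaussian, generalized Gaussian and logistic distributions of large enough scale. Appendix B gives the precise access model.

### B. Quantum algorithm

**Theorem 1** (Informal version of Theorem 2 in Appendix C). *Over any flat distribution, a deterministic algorithm with QSQ access to a suitably discretized example state learns every target of the form (1) to loss $\epsilon$. It is efficient and uses*

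$$
N=\mathcal O\big(dD\,\mathrm{polylog}(d,D,R_w,1/\epsilon)\big)
$$

*QSQs and $\lceil\log_2(2/\epsilon)\rceil$ iterations of gradient descent.*

This gives Theorems 3 and 4 of Ref. [1], whose formal versions are Theorems 8 and 12 there. Corollary 1 checks that the tolerance, discretization and truncation used in that paper suffice. The factor $\log(1/\delta)\log^5(M_1d^2/R_w)$ in its query bound becomes $\log^2(M_1d^2/R_w)$, where $1/M_1$ is the grid spacing and $\delta$ is its failure probability. We also drop its condition $w_j^\star\ge R_w/d^2$ and its four other assumptions on the distribution.

## III. Discussion

The algorithm succeeds for every sequence of answers that lie within the tolerance. This matters for comparison with Ref. [1], whose analysis treats the reply to a Fourier query as a perturbed Fourier sample. A QSQ oracle is only required to approximate a mean, and we use nothing more.

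The classical lower bounds of Refs. [1, 4] are separate results, which we do not revisit. Two questions remain. Can the factor $D$ in the query count be removed at the same tolerance? Can the product structure of the distribution be weakened, given that each of our shifts changes at most two coordinates?

## IV. Methods

In this section, we outline the two steps. The complete proofs are in Appendix C.

### A. Learning the linear function

Let $\theta=w^\star/M_1$. Shifting a grid point by $v\in\mathbb Z^d$ moves the argument of $\tilde g$ by $u=v^\intercal\theta$. For small $u$, this flips the sign of $\tilde g$ on a fraction of a period between $|u|$ and $2D|u|$. One QSQ therefore distinguishes very small values of $|u|$ from moderately small ones.

Fix a coordinate $k$ with $|\theta_k|$ large. To divide $\theta_j$ by $\theta_k$, we maintain an integer $m$ for which the remainder $2^i\theta_j-m\theta_k$ is small. Each round doubles the remainder and then corrects $m$ until the test accepts. Trying small corrections first keeps every query in the range where the test is valid.

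### B. Learning the periodic activation function

Once the weights are fixed, the loss is quadratic in the coefficients $\beta$. Flatness places the eigenvalues of its Hessian between two absolute constants, so gradient descent converges geometrically.

# Appendices

## Appendix A: Preliminaries

We use three elementary facts.

- **(F1)** The function $\tilde g$ is a nonzero trigonometric polynomial of degree at most $D$, so it has at most $2D$ zeros per period. It is bounded by $1$ in absolute value and is $2\pi D$-Lipschitz.
- **(F2)** For every integer $n>D$ and every $y$, we have $\sum_{i=0}^{n-1}\tilde g(y+i/n)=0$. This follows by summing roots of unity.
- **(F3)** Let $f\ge0$ have period $1$ and mean $\bar f$. Its average over any interval of length $\lambda$ lies between $(1-1/\lambda)\bar f$ and $(1+1/\lambda)\bar f$. Indeed, the interval contains $\lfloor\lambda\rfloor$ periods and is covered by $\lceil\lambda\rceil$ periods.

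## Appendix B: Detailed problem statement

We use the access model of Ref. [1]. Fix discretization parameters $M_1,M_2\ge1$ and a truncation parameter $R$, with $M_2$ and $R$ integers. Let $\mu=\prod_j\mu_j$ be a flat distribution on $B=\{-R,\dots,R-1\}^d$. The example state is

$$
|h\rangle=\sum_{x\in B}\sqrt{\mu(x)}\,|x\rangle|h(x)\rangle,\qquad h(x)=\frac{\lfloor M_2\,g_{w^\star}(x/M_1)\rfloor}{M_2}.
$$

The label register has $M_2$ negative values and $M_2+1$ nonnegative values. Note that $h(x)<0$ exactly when $g_{w^\star}(x/M_1)<0$. A QSQ of tolerance $\tau$ takes an observable $O$ with $\|O\|\le1$ and returns any number within $\tau$ of $\langle h|O|h\rangle$.

The loss is taken over a flat density $\varphi^2$ on $[-L,L]^d$. For an estimate $\hat w$ of the weights, it is

$$
\mathcal L_{w^\star}(\beta)=\mathbb E_{x\sim\varphi^2}\big[(f_\beta(x)-g_{w^\star}(x))^2\big],\qquad f_\beta(x)=\sum_{j=1}^D\beta_j\cos(2\pi j\,x^\intercal\hat w).
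$$

Ref. [1] writes $R$ for both $R$ and $L$. We separate them because $R$ counts grid points while $L$ is a length. The learner need not know $\mu$ or $\varphi^2$.

## Appendix C: Uniform and non-uniform distributions

In this section, we prove the following guarantee.

**Theorem 2** (Guarantee). *Let $0<\epsilon<1$, $\tau\ge0$ and $L\ge\sqrt d/R_w$, and let $\mu$ and $\varphi^2$ be flat. Define*

$$
\rho=\max\Big\{8M_2\tau,\ \frac{25DR_w}{M_1}\Big\},\qquad R_0=M_1\max\Big\{\frac{160\sqrt d}{R_w},\ \frac{24000\,\rho D^2dL}{\sqrt\epsilon}\Big\}.
$$

*Suppose that $\rho\le1/(16D)$ and $R\ge R_0$. Then, for every target of the form (1), an efficient deterministic algorithm finds $\hat w$ and $\hat\beta$ with $\mathcal L_{w^\star}(\hat\beta)\le\epsilon$. It uses $\mathcal O(dD\log^2R_0)$ QSQs of tolerance $\tau$ and $\lceil\log_2(2/\epsilon)\rceil$ iterations of gradient descent.*

We find $\hat w$ in Appendix C 1 and $\hat\beta$ in Appendix C 2. Appendix C 3 substitutes the parameters of Ref. [1].

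Throughout, $\theta=w^\star/M_1$ and $\sigma=\|\theta\|_\infty$. Since $R_w/(M_1\sqrt d)\le\sigma\le R_w/M_1$, we have

$$
D\sigma\le\rho/25,\qquad \sigma R_0\ge160. \tag{2}
$$

### 1. Learning the linear function

Let $s(y)=1$ if $\tilde g(y)<0$, and $s(y)=0$ otherwise. The fraction of a period on which a shift by $u$ flips the sign is

$$
W(u)=\int_0^1|s(y+u)-s(y)|\,dy.
$$

**Lemma 1** (Sign flips). *If $|u|\le1/(4D)$, then $2|u|-4Du^2\le W(u)\le2D|u|$.*

*Proof.* A flip requires a zero of $\tilde g$ between $y$ and $y+u$. By (F1), the upper bound therefore holds for all $u$. The triangle inequality then gives $|W(u)-W(u')|\le W(u-u')\le2D|u-u'|$.

Let $n>D$ be an integer. For almost every $y$, the $n$ numbers $\tilde g(y+i/n)$ are nonzero, and by (F2) they sum to zero. Read cyclically, they change sign at least twice. Integrating over $y$ gives $nW(1/n)\ge2$.

Since $W$ is even, we may assume $u>0$. Take $n=\lceil1/u\rceil>D$, so that $0\le u-1/n\le u^2$. Then

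$$
W(u)\ge\frac2n-2Du^2\ge2u-(2+2D)u^2\ge2u-4Du^2.\qquad\square
$$

Next, we estimate $W$ with one query. Let $|a\rangle$ and $|b\rangle$ be the normalized uniform superpositions of the negative and the nonnegative labels, respectively. Put $\kappa=\sqrt{M_2(M_2+1)}$. For $v\in\mathbb Z^d$, define

$$
S_v=\sum_{x:\ x,\,x+v\in B}|x+v\rangle\langle x|,\qquad O_v=\frac{S_v+S_v^\dagger}{2}\otimes\big(|a\rangle\langle b|+|b\rangle\langle a|\big).
$$

The operator $O_v$ is Hermitian and $\|O_v\|\le1$. It is built from an addition, a range check and two uniform superpositions, so a Hadamard test for it has size $\mathrm{poly}(d,\log R,\log M_2)$.

The procedure $\mathrm{Test}(v)$ queries $O_v$ and accepts if the answer $\alpha$ satisfies $\kappa\alpha\le2\rho/3$.

**Lemma 2** (Orthogonality test). *Let $v$ have at most two nonzero entries, with $\|v\|_\infty\le R/10$, and let $u=v^\intercal\theta$.*

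1. *If $|u|\le\rho/(16D)$, then $\mathrm{Test}(v)$ accepts.*
2. *If $\rho\le|u|\le4\rho$, then $\mathrm{Test}(v)$ rejects.*

*Proof.* Put $\chi(y)=|s(y+u)-s(y)|$. The label factor of $O_v$ has entry $1/\kappa$ between a negative and a nonnegative label, and entry $0$ otherwise. Hence

$$
Q:=\kappa\langle h|O_v|h\rangle=\sum_{x:\ x,\,x+v\in B}\sqrt{\mu(x)\mu(x+v)}\ \chi(x^\intercal\theta). \tag{3}
$$

Choose a coordinate $i$ with $|\theta_i|=\sigma$, and split the range of this sum into lines in direction $e_i$. Each line has $n\ge1.9R$ points. Their phases $x^\intercal\theta$ are the left endpoints of $n$ consecutive half-open cells of length $\sigma$. By (2), the cells have total length $n\sigma\ge100$.

The function $\chi$ is constant on a cell unless the cell contains a zero of $\tilde g$ or of $\tilde g(\cdot+u)$. By (F1), the fraction of such cells is at most $4D(n\sigma+1)/n\le4.04D\sigma$. Together with (F3), this shows that the average of $\chi(x^\intercal\theta)$ on every line lies in

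$$
\big[\,0.99\,W(u)-4.04D\sigma,\ \ 1.01\,W(u)+4.04D\sigma\,\big].
$$

Now let $J$ consist of $i$ and the support of $v$, so that $|J|\le3$. The coordinates outside $J$ are simply averaged in (3). For $j\in J$, flatness gives $0.9\le2R\mu_j\le1/0.9$. The coordinates in $J$ range over at least a $0.95^2$ fraction of their $(2R)^{|J|}$ possible values. Thus $Q$ lies between $0.9^3\cdot0.95^2$ and $0.9^{-3}$ times a convex combination of line averages. This gives

$$
0.65\,W(u)-6D\sigma\le Q\le1.4\,W(u)+6D\sigma.
$$

We also have $|\kappa\alpha-Q|\le\kappa\tau$, and $6D\sigma+\kappa\tau\le(6/25+\sqrt2/8)\rho<0.42\rho$.

In case 1, Lemma 1 gives $W(u)\le\rho/8$, so $\kappa\alpha<0.6\rho$. In case 2, we have $|u|\le1/(4D)$, and the lower bound of Lemma 1 increases with $|u|$ on this range. Hence $W(u)\ge2\rho-4D\rho^2\ge7\rho/4$, so $\kappa\alpha>0.7\rho$. $\square$

We can now carry out the division. Let $T$ be the largest power of two with $T\le R_0/(640D)$. By (2), $T\ge1$. The corrections are drawn from the set

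$$
\Lambda=\{q\,2^r:\ q,r\in\mathbb Z,\ |q|\le64D,\ r\ge0\}.
$$

**Algorithm 1** (Long division).

1. For $i=0,1,2,\dots$, run $\mathrm{Test}(2^ie_j)$ for each $j\in[d]$. Stop at the first rejection, and call its coordinate $k$. Set $m_k=T$.
2. For each $j\ne k$, start with $m_j=0$ and do the following for $i=1,\dots,\log_2T$. Scan $\ell\in\Lambda$ in order of increasing $|\ell|$ until $\mathrm{Test}\big(2^ie_j-(2m_j+\ell)e_k\big)$ accepts. Then replace $m_j$ by $2m_j+\ell$.
3. Return $\hat w=R_w\,m/\|m\|_2$.

**Proposition 1** (Linear function guarantee). *Algorithm 1 makes $\mathcal O(dD\log^2R_0)$ QSQs. For one choice of sign, its output satisfies*

$$
\|{\pm}\hat w-w^\star\|_2\le2\sqrt d\,\rho M_1/T.
$$

*Proof.* First consider Step 1. Every round $i$ that is reached satisfies $2^i\sigma\le2\rho$. This holds for $i=0$ by (2). If it holds for $i$, then $2^i\le2\rho/\sigma\le R_0/10$, so Lemma 2 applies. If all tests of that round accept, the lemma gives $2^i\sigma<\rho$, which is the claim for $i+1$. Thus Step 1 ends within $\mathcal O(\log R_0)$ rounds. The final rejection implies $2^i|\theta_k|>\rho/(16D)$, and so

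$$
\sigma\le32D|\theta_k|. \tag{4}
$$

For Step 2, we show by induction that after round $i$,

$$
|2^i\theta_j-m_j\theta_k|\le\rho. \tag{5}
$$

This holds for $i=0$ by (2). At the start of round $i\ge1$, define $z$ by $z\theta_k=2^i\theta_j-2m_j\theta_k$. The inductive hypothesis gives $|z\theta_k|\le2\rho$. The shift tested for the correction $\ell$ has $u=(z-\ell)\theta_k$.

Every correction with $|\ell|\le|z|$ has $|u|\le4\rho$. Its shift is short enough for Lemma 2, because $2^i\le T$ and, by (4) and (2),

$$
|2m_j+\ell|\le\frac{T\sigma+4\rho}{|\theta_k|}\le32DT+\frac8\sigma\le\frac{R_0}{10}.
$$

Hence, if such a correction is accepted, then $|u|<\rho$, which is (5).

It remains to show that one of them is accepted. Take the least integer $r\ge0$ with $|z|\le64D\cdot2^r$, and round $z$ toward zero to a multiple $\ell$ of $2^r$. Then $\ell\in\Lambda$, $|\ell|\le|z|$, and $|z-\ell|\le\max\{1,|z|/(32D)\}$. This correction has $|u|\le\max\{\sigma,\rho/(16D)\}=\rho/(16D)$, so the scan stops at it or earlier. This proves (5).

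Since $|z|\le4/\sigma\le R_0$, each scan makes $\mathcal O(D\log R_0)$ queries. There are at most $d\log_2T$ scans, which gives the query bound.

Finally, let $w'=(w_k^\star/T)\,m$. By (5) with $2^i=T$, we have $\|w'-w^\star\|_2\le\sqrt d\,\rho M_1/T$. One of $\pm\hat w$ is the point nearest to $w'$ on the sphere of radius $R_w$. It is therefore at least as close to $w'$ as $w^\star$ is, and the triangle inequality finishes the proof. $\square$

### 2. Learning the outer function via gradient methods

**Lemma 3** (Gradient descent). *Let $\|\hat w\|_2=R_w$ and $L\ge\sqrt d/R_w$. The iterates $\beta^{(0)}=0$ and $\beta^{(t+1)}=\beta^{(t)}-\nabla\mathcal L_{w^\star}(\beta^{(t)})$ satisfy*

$$
\mathcal L_{w^\star}(\beta^{(t)})\le\mathcal L_{w^\star}(\beta^\star)+2^{-t}.
$$

*Proof.* The loss is quadratic, and its Hessian $H$ satisfies $\gamma^\intercal H\gamma=2\,\mathbb E[f_\gamma(x)^2]$ for all $\gamma\in\mathbb R^D$.

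Choose $i$ with $|\hat w_i|\ge R_w/\sqrt d$ and fix all other coordinates of $x$. As $x_i$ ranges over $[-L,L]$, the phase $x^\intercal\hat w$ ranges over an interval of length at least $2$. Its density there is between $0.9$ and $1/0.9$ times the uniform density. As a function of the phase, $2f_\gamma^2$ is nonnegative, has period $1$, and has mean $\|\gamma\|_2^2$. By (F3),

$$
0.45\,I\preceq H\preceq\tfrac53I,\qquad\text{so}\qquad\|I-H\|\le\tfrac23.
$$

Let $\beta^\circ$ minimize the loss. Each step multiplies $\beta^{(t)}-\beta^\circ$ by $I-H$, which commutes with $H$. The excess loss $\frac12(\beta^{(t)}-\beta^\circ)^\intercal H(\beta^{(t)}-\beta^\circ)$ is therefore multiplied by at most $4/9$ in each step. Initially it is at most $\mathcal L_{w^\star}(0)\le1$. Since $\mathcal L_{w^\star}(\beta^\circ)\le\mathcal L_{w^\star}(\beta^\star)$, the claim follows. $\square$

*Proof of Theorem 2.* Run Algorithm 1. Since $T\ge R_0/(1280D)$, Proposition 1 and the definition of $R_0$ give

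$$
\|{\pm}\hat w-w^\star\|_2\le\frac{2560\,D\sqrt d\,\rho M_1}{R_0}\le\frac{\sqrt\epsilon}{9D\sqrt d\,L}.
$$

The function $\tilde g$ is even and $2\pi D$-Lipschitz, and $\|x\|_2\le\sqrt d\,L$ on $[-L,L]^d$. Hence $|f_{\beta^\star}(x)-g_{w^\star}(x)|\le2\pi\sqrt\epsilon/9$ on this box, and so $\mathcal L_{w^\star}(\beta^\star)\le\epsilon/2$. Apply Lemma 3 with $t=\lceil\log_2(2/\epsilon)\rceil$ and output $\hat\beta=\beta^{(t)}$. $\square$

### 3. The parameters of Lewis, Gilboa and McClean

Write $A=M_1d^2/R_w$, and let $\epsilon_1$ be the accuracy parameter of Ref. [1]. The proofs of Theorems 8 and 12 there work under the following conditions. All statement numbers in this list refer to that paper.

- **Discretization.** $M_1\ge\max\{1,\ 70\pi dD^3R_w,\ R_w^2/\epsilon_1\}$.
- **Tolerance.** $\tau\le M_2^{-2}\big(\frac7{40D}-\frac1{M_2}\big)$. This is stated in Theorem 8. For non-uniform distributions, Claim 9 requires the smaller bound $M_2^{-2}\big(\frac5{42D}-\frac3{2M_2}\big)$.
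- **Truncation.** The oracle with parameters $M_1$, $M_2$ and $R=\tilde RM_1$ is available, and its distribution is flat. Here $\tilde R\ge6(\frac12+\tau)A^2\ge3A^2$. See Theorems 13 and 14 and the proof of Proposition 2.
- **Loss radius.** $L\ge\max\{D^2/\epsilon,\ \sqrt d/R_w\}$ and $\epsilon_1\le1/(64\pi^2L^3d)$. See the proof of Theorem 11, which is reused for Theorem 15.

**Corollary 1** (Main theorem of Ref. [1]). *Under these conditions, for uniform or flat distributions, loss at most $\epsilon$ is achieved with certainty using*

$$
N=\mathcal O\Big(dD\log^2\frac{M_1d^2}{R_w}\Big)
$$

*QSQs and $\mathcal O(\log(2/\epsilon))$ iterations of gradient descent.*

*Proof.* If $\epsilon\ge1$, output $\hat\beta=0$. If $d=1$, take $\hat w=R_w=\pm w^\star$ and apply Lemma 3. Otherwise, we check the hypotheses of Theorem 2. Maximizing over $M_2$ in the first inequality, we have

$$
8M_2\tau\le8\Big(\frac7{80D}\Big)^2<\frac1{16D},\qquad\frac{25DR_w}{M_1}\le\frac{25}{140\pi D^2}<\frac1{16D}.
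$$

Thus $\rho\le1/(16D)$. Next, $A\ge\max\{160,\sqrt d/R_w\}$ and $A^2\ge M_1/\epsilon_1\ge\max\{M_1,1/\epsilon_1\}$. Therefore

$$
\frac{160\sqrt d}{R_w}\le A^2,\qquad\frac{24000\,\rho D^2dL}{\sqrt\epsilon}\le\frac{1500\,DdL}{\sqrt\epsilon}\le1500\,dL^3\le\frac3{\epsilon_1}\le3A^2.
$$

It follows that $R_0\le3A^2M_1\le\min\{R,3A^4\}$, and Theorem 2 gives the result. $\square$

**Remark 1.** The statement of Theorem 12 in Ref. [1] has $5/42$ where its Claim 9 has $5/(42D)$, and we followed the claim. Theorem 2 also covers the larger tolerance whenever $M_2\ge16D$, since then $8M_2\tau\le40/(42M_2)<1/(16D)$. Ref. [1] takes $M_2=cM_1$ with $c<1/(8\pi DR_w)$, and Theorem 12 has $M_1\ge70\pi d^2D^3R_w$. So for $d\ge2$, the condition $M_2\ge16D$ holds as soon as $c$ is at least half its upper limit.

**Remark 2.** One may also measure the loss on the whole box covered by the example state, so that $R=LM_1$, with no relation between $L$ and $\epsilon_1$. Suppose that $R_w\ge1$ and that $c$ is at least half its upper limit. Each of the tolerances above then gives $\rho\le71DR_w/M_1\le71D\epsilon_1$. With the choice $\epsilon_1=\mathcal O(\epsilon^3/(D^6d))$ of Ref. [1] and a small enough constant, we get $24000\rho D^2d\le\sqrt\epsilon$. Hence $R_0\le LM_1$, and Theorem 2 applies for every $L\ge160\sqrt d/R_w$.
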